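# The exact memory capacity of simplicial Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplicial Hopfield network stores binary patterns in Hebbian weights attached to sets of neurons. With what probability are $P$ random patterns fixed points of such a network on $N$ neurons? Burns and Fukai estimated the capacity of fully connected networks of fixed dimension and left the diluted case open. We determine the probability itself, up to $o(1)$ and at every load. Our result covers arbitrary complexes under a minimum-degree condition, randomly diluted networks with any mixture of dimensions, and fully connected networks of every dimension up to $N-1$. Sharp capacity thresholds follow. They prove that mixed diluted networks store more patterns than a pairwise network with the same number of weights. They also show that the all-pattern capacity of the fully connected network stops growing at dimension about $0.11N$, where it meets an upper bound valid for all choices of weights.

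## 1 Introduction

The Hopfield network (Hopfield, 1982) stores patterns as fixed points of a threshold dynamics. With pairwise Hebbian weights, a given random pattern is a fixed point up to a load of $N/(2\ln N)$, and all patterns are fixed points up to $N/(4\ln N)$ (McEliece et al., 1987; Bovier, 1999). Connections among $D+1$ neurons raise the scale to $N^D/\ln N$ for fixed $D$ (Venkatesh & Baldi, 1991; Burshtein, 1998; Krotov & Hopfield, 2016; Demircigil et al., 2017; Bao et al., 2022).

Burns & Fukai (2023) combined connections of several orders in a simplicial complex. Their main theoretical result, Lemma 2.3, concerns the complex containing all simplices up to a fixed dimension $D$. It gives the capacities $\sum_{d=1}^D N^d/(2\ln N)$ and $\sum_{d=1}^D N^d/(4\ln N)$, and the correction of finitely many errors when $P$ is finite. Their experiments instead use diluted networks, whose capacity they pose as an open problem.

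We contribute the following.

- *A limit law for arbitrary networks.* We compute the probability that any prescribed number of patterns are stable. We assume a lower bound on degrees, and no randomness, regularity or expansion.
- *Fully connected networks in every dimension.* One formula gives the probability that all patterns are stable for all $1\le D\le N-1$ and all $P$.
- *Sharp thresholds for mixed diluted networks.* We allow polylogarithmic to exponential degrees and simplices of any size. This settles the question of Burns and Fukai for exact storage in the traditional binary model.

## 2 Simplicial Hopfield networks

### 2.1 Simplicial complexes

A $d$-simplex is a subset of $[N]$ of size $d+1$. A *network* is the family $K$ of simplices that carry a weight, each of dimension at least $1$. As in Burns & Fukai (2023), faces may have weight zero, so any such family is allowed. Let $D$ be the largest dimension in $K$. The *$D$-skeleton* consists of all simplices of dimensions $1,\dots,D$.

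Let $\Delta_{ij}$ be the number of members of $K$ containing both $i$ and $j$. The *degree* of $i$ is $\Delta_i=\Delta_{ii}$, with extreme values $\Delta_{\min}$ and $\Delta_{\max}$. Put
$$r_{ij}=\Delta_{ij}/\sqrt{\Delta_i\Delta_j}.$$

Call $K$ *closed* if it contains every positive-dimensional face of each of its members. In that case the injection $\sigma\mapsto\sigma\setminus j$ gives $\Delta_{ij}-1\le\Delta_i-\Delta_{ij}$ for $i\ne j$. Hence $r_{ij}\le3/5$ once $\Delta_{\min}\ge5$.

### 2.2 Model

The patterns $\xi^1,\dots,\xi^P$ are independent and uniform in $\{\pm1\}^N$. Write $x_\sigma=\prod_{i\in\sigma}x_i$. The weights and local fields are
$$w(\sigma)=\sum_{\mu=1}^P\xi^\mu_\sigma,\qquad h_i(S)=\sum_{\sigma\in K,\ \sigma\ni i}w(\sigma)S_{\sigma\setminus i}.$$
An update sets each $S_i$ to $1$ if $h_i(S)\ge0$ and to $-1$ otherwise. This is the traditional model of Burns and Fukai, without their immaterial factor $1/N$. A pattern is *stable* if the update fixes it.

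Limits are taken as $N\to\infty$, and all parameters except $\varepsilon>0$ may depend on $N$. "With high probability" (whp) means with probability $1-o(1)$. An event has *threshold* $P_*$ if, for every fixed $\eta>0$, it holds whp for $P\le(1-\eta)P_*$ and fails whp for $P\ge(1+\eta)P_*$.

Let $(g_\sigma)_{\sigma\in K}$ be independent standard Gaussians, and define
$$G_i=\Delta_i^{-1/2}\sum_{\sigma\ni i}g_\sigma,\qquad z_i=\sqrt{\Delta_i/P},\qquad \pi=\Pr(G_i\le z_i\text{ for all }i).$$
The covariances of $G$ are the $r_{ij}$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Mixed diluted networks.** Given $p_1,\dots,p_{N-1}\in[0,1]$, keep each $d$-simplex independently with probability $p_d$. Alternatively, keep a uniformly chosen fraction $p_d$ of the $d$-simplices, independently for each $d$. Our results hold for both versions. Put
$$\Delta=\sum_d p_d\binom{N-1}{d},\qquad r=\frac1\Delta\sum_d p_d\binom{N-2}{d-1}.$$
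Thus $\Delta$ is the mean degree, and $(N-1)r$ is the mean dimension of the simplices at a neuron. Skeletons are the case $p_d=1_{d\le D}$. Statements about diluted networks hold conditionally on $K$, outside a set of networks of probability $o(1)$.

### 2.3 Theoretical memory capacity

**Mixed networks.** For pairwise networks on general graphs, Komlós & Paturi (1993) and Löwe & Vermet (2015) bound the capacity from below under spectral conditions. The Poisson description of errors on the complete graph goes back to McEliece et al. (1987). We know of no earlier limit law for general complexes. All proofs are in the Appendix.

**Theorem 2.1 (Probability of storage).** *There is an absolute constant $C_0$ with the following property. Suppose that either*

*(A) $K$ is any network with $\Delta_{\min}\ge(C_0\ln N)^{D+30}$, or*

*(B) $K$ is a mixed diluted network with $(\ln N)^{33}\le\Delta\le2^{(1/2-\varepsilon)N}$.*

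*Then, for all $P\ge Q\ge1$,*
$$\Pr(\xi^1,\dots,\xi^Q\text{ are stable})=\pi^Q+o(1).\tag{1}$$
*If $Q$ is bounded, the upper limit in (B) may be raised to $2^{(1-\varepsilon)N}$.*

**Corollary 2.2 (Only the degrees matter).** *Suppose (A) holds and $r_{ij}\le3/5$ for $i\ne j$, as is automatic for closed networks. Then, for all $P$,*
$$\Pr(\text{all patterns are stable})=\exp\Big(-P\sum_{i=1}^N\bar\Phi\big(\sqrt{\Delta_i/P}\big)\Big)+o(1).$$

**Remark 2.3.** The exponent $D+30$ in (A) cannot be replaced by any number below $D$. Fix $D\ge2$, let $N=m2^m$, and take disjoint $D$-skeletons on blocks of size $m$. The degrees have order $(\ln N)^D$, so $\pi\to1$ for $P=2$. However, with probability $1-(1-m2^{-m})^{2^m}\to1$, the two patterns differ at exactly one neuron of some block. That neuron receives the same field from both patterns, so one of them is unstable.

**Fully connected networks.** The polynomial capacities quoted in Section 1 keep $D$ fixed. Demircigil et al. (2017) reach exponential capacity with a different, exponential interaction. Löwe & Vermet (2026) allow logarithmically growing order and prove lower bounds for sparse patterns. The next theorem places no restriction on the dimension.

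**Theorem 2.4 (Every dimension).** *Let $K$ be the $D$-skeleton, with $1\le D\le N-1$ and $\Delta=\sum_{d=1}^D\binom{N-1}d$. Then, for all $P$,*
$$\Pr(\text{all patterns are stable})=\exp\Big(-NP\,\bar\Phi\big(\sqrt{\Delta/P}\big)-\frac{NP^2}{2^{N+1}}\Big)+o(1).$$
*For every network and every choice of weights, this probability is at most $\exp(-NP^2/2^{N+1})+o(1)$.*

Let $\delta_0\approx0.110$ be the point of $(0,1/2)$ with binary entropy $1/2$. For $D\le(\delta_0-\varepsilon)N$, the threshold is $\Delta/(2\ln(N\Delta))$. For $D\ge(\delta_0+\varepsilon)N$, only the second term in the exponent matters. The capacity then has order $2^{N/2}/\sqrt N$, and Hebbian weights asymptotically attain the best possible probability of storage.

**Mixed diluted networks.** Löwe & Vermet (2011) prove capacity bounds for pairwise dilution. Higher-order dilution has been studied by signal-to-noise and replica calculations (Bhattacharjee & Martin, 2025; Sugawara & Hukushima, 2026). We obtain matching upper and lower bounds for arbitrary mixtures.

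**Theorem 2.5 (Thresholds under dilution).** *Consider a mixed diluted network with $\Delta\ge(\ln N)^{33}$ and $r\le1-\varepsilon$.*

*(i) If $\Delta\le2^{(1-\varepsilon)N}$, stability of a given pattern has threshold*
$$P_{\rm one}=\frac{\Delta}{2(1-r)\ln N}.$$

*(ii) If $\Delta\le2^{(1/2-\varepsilon)N}$, stability of all patterns has threshold*
$$P_{\rm all}=\begin{cases}\dfrac{\Delta}{2\ln(N\Delta)}&\text{if } r\le\dfrac{\ln\Delta}{\ln(N\Delta)},\\[3mm] \dfrac{\Delta}{2\big(\sqrt{r\ln\Delta}+\sqrt{(1-r)\ln N}\big)^2}&\text{otherwise.}\end{cases}$$

*(iii) Suppose $r\to0$ and $P\le(1-\varepsilon)\Delta/(2\ln(N\Delta))$. For every fixed $\delta$, whp one update sends every state within Hamming distance $\delta$ of any pattern to that pattern.*

## 3 Examples

### 3.1 Skeletons

For fixed $D$, Theorem 2.5 gives
$$P_{\rm one}\sim\frac{N^D}{2\,D!\,\ln N},\qquad P_{\rm all}\sim\frac{N^D}{2\,(D+1)!\,\ln N}.$$
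We claim no novelty for these leading constants, which belong to the fixed-order theory of Venkatesh & Baldi (1991). They show that the formulas in Lemma 2.3 of Burns and Fukai have the right order for the model as defined, but must be divided by $D!$ and $(D+1)!/2$ respectively. Part (iii) extends the error correction in that lemma from finite $P$ to every load below the all-pattern threshold.

For $D\le(1/2-\varepsilon)N$ we have $r=D/N+o(1)$, so
$$P_{\rm one}\sim\frac{\Delta}{2(1-D/N)\ln N}.$$
The usual calculation, which treats neurons as independent, therefore gives the wrong constant when $D$ is proportional to $N$.

### 3.2 Networks with the same number of weights

If there are $\binom N2$ weighted simplices of mean size $k$, then $\Delta=k(N-1)/2$. The first five rows below are the conditions in Table 1 of Burns & Fukai (2023).

| Weighted simplices | $P_{\rm one}\ln N$ | $P_{\rm all}\ln N$ |
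|---|---|---|
| all edges | $N/2$ | $N/4$ |
| 3/4 edges, 1/4 triangles | $9N/16$ | $9N/32$ |
| 1/2 edges, 1/2 triangles | $5N/8$ | $5N/16$ |
| 1/4 edges, 3/4 triangles | $11N/16$ | $11N/32$ |
| triangles only | $3N/4$ | $3N/8$ |
| size $\lfloor\sqrt N\rfloor$ | $N^{3/2}/4$ | $N^{3/2}/10$ |
| size $\lfloor N/2\rfloor$ | $N^2/4$ | $N^2/24$ |

In bounded dimension, the gain over the pairwise network is asymptotically the factor $k/2$.

## 4 Discussion

**Topology and the choice of simplices.** In the setting of Corollary 2.2, networks with the same degrees store all patterns with the same asymptotic probability, whatever their homology. Careful wiring also cannot improve the first-order capacity in that setting. A network of mean degree $\Delta$ has at least $\eta N/(1+\eta)$ neurons of degree at most $(1+\eta)\Delta$. It therefore fails whp above $(1+\varepsilon)\Delta/(2\ln(N\Delta))$, and random wiring reaches this threshold.

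**Further analytic questions.** Our results are asymptotic and concern exact fixed points. They do not predict overlaps reached from random initial states at $N=100$, and they do not cover modern or continuous networks. We claim no error correction unless $r\to0$. The one-pattern capacity of skeletons with $D\ge(1/2-o(1))N$ and the best additive constant in the exponent of (A) remain open.

## References

- Bao, Zhang & Mao (2022). The capacity of the dense associative memory networks. *Neurocomputing* 469.
- Bhattacharjee & Martin (2025). Accuracy and capacity of modern Hopfield networks with synaptic noise. arXiv:2503.00241.
- Bovier (1999). Sharp upper bounds on perfect retrieval in the Hopfield model. *J. Appl. Probab.* 36.
- Burns & Fukai (2023). Simplicial Hopfield networks. *ICLR*; arXiv:2305.05179.
- Burshtein (1998). Long-term attraction in higher order neural networks. *IEEE Trans. Neural Networks* 9.
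- Chatterjee (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.
- Chernozhukov, Chetverikov & Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.
- Demircigil, Heusel, Löwe, Upgang & Vermet (2017). On a model of associative memory with huge storage capacity. *J. Stat. Phys.* 168.
- Derrida (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hopfield (1982). Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79.
- Komlós & Paturi (1993). Effect of connectivity in an associative memory model. *J. Comput. System Sci.* 47.
- Krotov & Hopfield (2016). Dense associative memory for pattern recognition. *NeurIPS*.
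- Kuchibhotla, Mukherjee & Banerjee (2021). High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli* 27.
- Löwe & Vermet (2011). The Hopfield model on a sparse Erdős–Rényi graph. *J. Stat. Phys.* 143.
- Löwe & Vermet (2015). Capacity of an associative memory model on random graph architectures. *Bernoulli* 21.
- Löwe & Vermet (2026). On associative neural networks for sparse patterns with huge capacities. arXiv:2603.26217.
- McEliece, Posner, Rodemich & Venkatesh (1987). The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory* 33.
- Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Sugawara & Hukushima (2026). Statistical mechanics of a three-body Hopfield model with finite connectivity. arXiv:2607.17234.
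- Venkatesh & Baldi (1991). Programmed interactions in higher-order neural networks: the outer-product algorithm. *J. Complexity* 7.

## A Appendix: Proofs

### A.1 Notation and tools

We take $N$ large and pass to subsequences freely. The letter $c$ denotes positive constants, $(W)_k$ is a falling factorial, and products of sign vectors are coordinatewise. Besides the factorial-moment criterion for Poisson convergence, we use three standard inequalities.

- **Bernstein.** A sum of independent centred variables, bounded in modulus by $b$ and of total variance at most $v$, is at least $t$ with probability at most $\exp(-t^2/(2v+2bt))$. Bounds obtained this way for sampling with replacement also hold without replacement (Hoeffding, 1963, Theorem 4).
- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.23). If $f$ has degree at most $m$ on the uniform cube and $t\ge(2e)^{m/2}$, then
$$\Pr(|f|>t\|f\|_2)\le\exp\big(-m\,t^{2/m}/(2e)\big).\tag{2}$$
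- **Slepian.** For centred Gaussians with unit variances, $\Pr(G_i\le z_i\text{ for all }i)$ is nondecreasing in the covariances.

Put
$$L=\ln(N\Delta_{\max}),\qquad q=1-\pi,\qquad X_{ij}(x)=\sum_{\sigma\in K,\ \sigma\ni i,j}x_\sigma,\qquad X_i=X_{ii}.$$
Then
$$\xi_i^\mu h_i(\xi^\mu)=\Delta_i+\sum_{\nu\ne\mu}X_i(\xi^\mu\xi^\nu).\tag{3}$$
For uniform $x$ and fixed $y,y'$, orthogonality of monomials gives
$$\mathbb EX_i(yx)=0,\qquad \mathbb E\,X_i(yx)X_j(y'x)=X_{ij}(yy').\tag{4}$$

Let $\mathcal B$ be the set of $x$ such that $|X_{ij}(x)|>L^{-15}\sqrt{\Delta_i\Delta_j}$ for some $i,j$, possibly equal. Let $\beta$ be its uniform measure. Two states are *close* if their product lies in $\mathcal B$. A pattern is *isolated* if no other pattern is close to it. Our main argument uses the hypothesis
$$\Delta_{\min}\ge L^{30},\qquad N\beta\Delta_{\max}\le L^{-15}.\tag{H}$$

Flipping $x_i$ changes the sign of $X_i$, so $\hat X_i=X_i\,1\{|X_i|\le\Delta_iL^{-15}\}$ is centred. For a sum of at most $P$ independent copies and $0<t\le1$, Bernstein's inequality gives
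$$\Pr\Big(\sum\hat X_i\le-t\Delta_i\Big)\le\exp\Big(-\frac{t^2}{2z_i^{-2}+2L^{-15}}\Big).\tag{5}$$

### A.2 Close pairs are rare

**Lemma A.1.** *Condition (A) with $C_0=2^{36}$ implies (H) and $\beta\Delta_{\max}^2\to0$.*

*Proof.* We have $\Delta_{\max}\le N^D$, so $L\le2D\ln N$. Put $t=\sqrt{\Delta_{\min}}L^{-15}$. Since $(2D)^{1/D}\le2$, condition (A) gives $t^{2/D}\ge64\ln N$. In particular $\Delta_{\min}\ge L^{30}$.

The polynomial $x_iX_{ij}$ has degree at most $D$ and norm $\sqrt{\Delta_{ij}}$, and $t\sqrt{\Delta_{ij}}\le L^{-15}\sqrt{\Delta_i\Delta_j}$. By (2), $\beta\le N^{2-11D}$. Hence $N\beta\Delta_{\max}^2\le N^{-6D}\le e^{-3L}\le L^{-15}$. ∎

**Lemma A.2.** *A mixed diluted network with $\Delta\ge(\ln N)^{33}$ satisfies whp, uniformly in $i\ne j$,*
$$\Delta_i=(1+o(1))\Delta,\qquad r_{ij}=r+o(1),\qquad \beta\le e^{-cL\ln N}+2^{-N+o(N)}.$$
*Consequently (H) holds if $\Delta\le2^{(1-\varepsilon)N}$, and $\beta\Delta_{\max}^2\to0$ if $\Delta\le2^{(1/2-\varepsilon)N}$.*

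*Proof.* In this proof write $L$ for $\ln(N\Delta)$. By the first assertion, this changes it only by $o(1)$. The hypothesis gives $\Delta/L^{32}\to\infty$.

Let $\bar X_{ij}(x)$ be the mean of $X_{ij}(x)$ over $K$. For each $x$, Bernstein's inequality gives
$$\Pr_K\big(|X_{ij}(x)-\bar X_{ij}(x)|>\Delta L^{-15}/4\big)\le e^{-L^2}.$$
Taking $x=(1,\dots,1)$ proves the first two assertions. By Markov's inequality, whp the set of $x$ with such a deviation for some $i,j$ has measure at most $e^{-L^2/2}$.

It remains to bound $\bar X_{ij}$. Let $y\in\{\pm1\}^n$, with $n\in\{N-1,N-2\}$, be $x$ with coordinates $i,j$ deleted. Let $e_d$ be the elementary symmetric polynomials. Then
$$|\bar X_{ij}(x)|\le\sum_{d=0}^n c_d|e_d(y)|,\qquad 0\le c_d\le1,\qquad \sum_dc_d\binom nd\le\Delta.$$
Put $m=\min(d,n-d)$, so that $|e_d(y)|=|e_m(y)|$. Three ranges cover all $m$.

*Range 1: $m<L/(10\ln N)$.* If $L\le10\ln N$, only $m=0$ occurs, and these terms total at most $2$. Otherwise they total at most $4e^{L/10}\le4\Delta^{1/9}$.

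*Range 2: $L/(10\ln N)\le m\le N^{0.9}$.* Apply (2) with $t=(\ln N)^m$, and use $\binom nm\ge(n/m)^m$. Outside a set of measure $e^{-L\ln N/55}$,
$$|e_m(y)|\le(\ln N)^m\binom nm^{1/2}\le N^{-m/25}\binom nm\le e^{-L/250}\binom nm.$$

*Range 3: $m>N^{0.9}$.* Outside a set of measure $2^{-N+o(N)}$, the vector $y$ has at least $h=\lfloor N^{0.2}\rfloor$ entries of each sign. The generating function $\prod_l(1+y_lt)$ then contains the factor $(1-t^2)^h$. Its coefficients are thus dominated in modulus by those of $(1+t^2)^h(1+t)^{n-2h}$. Taking $\alpha=m/n\le1/2$ and $t=\alpha/(1-\alpha)$ gives
$$|e_m(y)|\le t^{-m}(1+t)^n\big(1-2\alpha(1-\alpha)\big)^h\le(n+1)e^{-\alpha h}\binom nm.$$
Here $\alpha h\ge N^{0.1}/2$, while $L\le N$.

Each range contributes $o(\Delta L^{-15})$. A union bound over the at most $N^3\le e^{3L}$ choices of $i,j,d$ finishes the proof. ∎

### A.3 Two Gaussian estimates

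The first estimate uses the facet argument of Nazarov (2003).

**Lemma A.3.** *Let $J\neq\emptyset$, with $z_i\le L$ for $i\in J$, and put $\psi(t)=\Pr(\max_{i\in J}(G_i-z_i)\ge t)$. Then $\psi(t)=(1+O(1/L))\psi(0)$ for $|t|\le4L^{-2}$.*

*Proof.* Write $G_i=\langle g,n_i\rangle$ with unit vectors $n_i$. Among indices with equal $n_i$, keep only one with smallest $z_i$. The maximiser is then almost surely unique.

Let $C_t=\{x:\langle x,n_i\rangle\le z_i+t\text{ for all }i\in J\}$. Let $E_i$ be the event that the orthogonal projection of $g$ onto the hyperplane $\langle x,n_i\rangle=z_i+t$ lies in $C_t$. This event is independent of $G_i$. The maximum therefore has density $\sum_i\varphi(z_i+t)\Pr(E_i)$ at $t$.

On $E_i\cap\{G_i>z_i+t\}$, that projection is the point of $C_t$ nearest to $g$, and the direction from it to $g$ is $n_i$. These events are consequently disjoint, so
$$\sum_i\bar\Phi(z_i+t)\Pr(E_i)\le\psi(t).$$
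Since $\varphi(s)\le(1+\max(s,0))\bar\Phi(s)$, we obtain $-\psi'(t)\le(L+2)\psi(t)$ for almost every $|t|\le1$. Integrating proves the claim. ∎

**Lemma A.4.** *Suppose $\Delta_{\min}\ge L^{30}$, $D\le2L$ and $r_{ij}\le3/5$ for $i\ne j$. Put $\lambda=\sum_i\bar\Phi(z_i)$. Then $\pi^P=e^{-P\lambda}+o(1)$.*

*Proof.* Since $q\le\lambda$, the claim is clear if $P\lambda\to0$ or $Pq\to\infty$. So assume $P\lambda\ge c$ and $Pq=O(1)$.

The second assumption forces $P\le\Delta_{\min}$, since otherwise $q\ge\bar\Phi(1)$ and $P\to\infty$. The first then forces some $z_i\le L$, so $P\ge L^{28}$. Also $q_i:=\bar\Phi(z_i)\le q=O(1/P)$, whence $z_i^2\ge(2-o(1))\ln P$ for all $i$.

Let $q_{ij}=\Pr(G_i>z_i,G_j>z_j)$, and order each pair so that $\Delta_j\ge\Delta_i$. If $r_{ij}\le L^{-3}$, comparing densities on the disc of radius $L$ gives $q_{ij}\le2q_iq_j+O(e^{-cL^2})$.

For each $i$, at most $DL^3\le2L^4$ such indices $j$ have $r_{ij}>L^{-3}$. Indeed, $r_{ij}\le\Delta_{ij}/\Delta_i$ and $\sum_{j\ne i}\Delta_{ij}\le D\Delta_i$. For these indices,
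$$q_{ij}\le\Pr(G_i+G_j>2z_i)\le\bar\Phi\big(z_i\sqrt{5/4}\big)\le q_ie^{-z_i^2/8}\le q_iP^{-1/5}.$$

As $\lambda\ge ce^{-L}$, we conclude that $\sum_{i\ne j}q_{ij}\le2\lambda^2+o(\lambda)$. The second-moment inequality gives $q\ge\lambda/(1+o(1)+2\lambda)$. Since $q\to0$, it follows that $q\sim\lambda$, which proves the claim. ∎

### A.4 Proofs of Theorem 2.1 and Corollary 2.2

At the all-pattern threshold, each pattern fails with probability of order $1/P$, so an approximation with additive error $o(1)$ is not enough. We use Lindeberg replacement with a smoothed maximum, following Chatterjee (2006) and Chernozhukov et al. (2013). Our test function makes every replacement error multiplicative. For other relative-error approximations, see Kuchibhotla et al. (2021).

**Lemma A.5.** *Assume (H), fix $1\le k\le k'$, and let $P\ge k'$. Condition on values of $\xi^1,\dots,\xi^{k'}$ such that none of the first $k$ is close to another of these $k'$ patterns. Uniformly in those values:*

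*(a) $\Pr(\xi^1,\dots,\xi^k\text{ are all unstable})=q^k+o(1)$.*

*(b) If $P\le\Delta_{\min}$, then*
$$\Pr(\xi^1,\dots,\xi^k\text{ are all isolated and unstable})=(1+o(1))q^k+O(e^{-cL^2}).$$

*Proof.* **Step 1: bounded summands.** Let $\Omega$ be the set of states close to none of $\xi^1,\dots,\xi^k$. Its measure is at least $1-k\beta$. For $\nu>k'$, set $\tilde\xi^\nu=\xi^\nu$ if $\xi^\nu\in\Omega$, and otherwise draw $\tilde\xi^\nu$ uniformly from $\Omega$. The $\tilde\xi^\nu$ are independent and uniform on $\Omega$. They are also independent of the event $I$ that $\xi^1,\dots,\xi^k$ are isolated.

For $\mu\le k$ and $i\le N$, define
$$V(x)_{\mu i}=-\frac{X_i(\xi^\mu x)}{\sqrt{P\Delta_i}},\qquad v^\nu=V(\tilde\xi^\nu)-\mathbb EV(\tilde\xi^\nu),\qquad U=\sum_{\nu>k'}v^\nu.$$
We have $|V_{\mu i}|\le z_i$ everywhere and $|V_{\mu i}|\le z_iL^{-15}$ on $\Omega$. Conditioning on $\Omega$ changes the uniform law by at most $k\beta$ in total variation. Thus (4) and (H) give $\mathbb EV(\tilde\xi^\nu)_{\mu i}=O(\beta z_i)$ and
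$$|v^\nu_{\mu i}|\le2z_iL^{-15},\qquad \mathbb E\,v^\nu_{\mu i}v^\nu_{\mu'j}=\frac{1_{\mu=\mu'}r_{ij}+O(L^{-15})}{P}.\tag{6}$$

Put $R_{\mu i}=\sum_{\nu\ne\mu}V(\xi^\nu)_{\mu i}$. By (3), $\xi^\mu$ is stable if $R_{\mu i}<z_i$ for all $i$, and unstable if $R_{\mu i}>z_i$ for some $i$. Consider the approximation
$$|R_{\mu i}-U_{\mu i}|\le L^{-2}+k'z_iL^{-15}\quad\text{for all }\mu,i.\tag{7}$$
Its last term accounts for the patterns $\nu\le k'$.

For $\nu>k'$, the variables $V(\xi^\nu)_{\mu i}-v^\nu_{\mu i}$ are independent and centred, with variance at most $4k\beta z_i^2$. By Chebyshev's inequality, (7) fails with probability $O(N\beta\Delta_{\max}L^4)=o(1)$. This is what (a) requires.

In case (b), $\Pr(I)\ge1-kP\beta=1-o(1)$. On $I$, those variables sum to $O(P\beta z_i)=O(\beta\Delta_{\max})$. So (7) holds everywhere on $I$.

**Step 2: discarding safe neurons.** Let $J=\{i:z_i\le L\}$. By (6) and Bernstein's inequality, the probability that $U_{\mu i}\ge z_i/2$ for some $\mu$ and some $i\notin J$ is $O(e^{-cL^2})$. Those neurons also contribute $O(e^{-cL^2})$ to $q$. If $J$ is empty, we are done. Otherwise $P\ge L^{28}$.

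Put $M(y)=\min_{\mu\le k}\max_{i\in J}(y_{\mu i}-z_i)$. Under (7), and outside the event just excluded, instability of all $k$ patterns follows from $M(U)\ge2L^{-2}$ and implies $M(U)\ge-2L^{-2}$. Since $U$ is independent of $I$, both assertions will follow from
$$\Pr\big(M(U)\ge\pm2L^{-2}\big)=(1+o(1))\psi(0)^k+O(e^{-cL^2}),\tag{8}$$
where $\psi$ is as in Lemma A.3.

**Step 3: multiplicative replacement.** Let $\theta=L^4$. For real $t$, define
$$Z_\mu(y)=\sum_{i\in J}e^{\theta(y_{\mu i}-z_i-t)},\qquad f_\mu=\frac{Z_\mu}{1+Z_\mu},\qquad F_t=\prod_{\mu\le k}f_\mu.$$
Then
$$(1-e^{-L^2})^k\,1\{M\ge t+L^{-2}\}\le F_t\le1\{M\ge t-L^{-2}\}+Ne^{-L^2}.\tag{9}$$

Fix $y$. For an increment $v$ we have $Z_\mu(y+v)=Z_\mu(y)(1+u_\mu)$, where
$$u_\mu=\sum_{i\in J}\omega_{\mu i}(e^{\theta v_{\mu i}}-1)>-1.$$
Here $(\omega_{\mu i})_{i\in J}$ is a probability vector that does not depend on $v$. Therefore
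$$\frac{F_t(y+v)}{F_t(y)}=\prod_{\mu\le k}\frac{1+u_\mu}{1+f_\mu(y)u_\mu}=1+T_y(u)+O(|u|^3+|u|^{k+3}).\tag{10}$$
The polynomial $T_y$ has degree at most two, no constant term, and coefficients bounded in terms of $k$. The remainder is uniform in $y$. For $|u|\le1/2$ this is Taylor's theorem, and otherwise it holds because each factor lies in $[0,1+|u_\mu|]$.

Let $n=P-k'$ and $\gamma=L^{-2}/P$. Let $\Gamma$ be a centred Gaussian vector with covariances $1_{\mu=\mu'}r_{ij}/n$. For both $v=v^\nu$ and $v=\Gamma$, every coordinate $a=(\mu,i)$ with $i\in J$ satisfies
$$\mathbb E\big(\theta|v_a|e^{\theta|v_a|}\big)^\ell=O(\gamma),\qquad 3\le \ell\le k+3.$$
For $v^\nu$, this follows from $\theta|v_a|\le2L^{-10}$ and $\mathbb E(\theta v_a)^2\le2L^8/P$. For $\Gamma$, it follows from $P\ge L^{28}$.

By Jensen's inequality, the remainder in (10) has expectation $O(\gamma)$. Expanding the exponentials and using Hölder's inequality gives
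$$\mathbb Eu_\mu=\frac{\theta^2}2\sum_i\omega_{\mu i}\mathbb Ev_{\mu i}^2+O(\gamma),\qquad \mathbb Eu_\mu u_{\mu'}=\theta^2\sum_{i,j}\omega_{\mu i}\omega_{\mu'j}\mathbb Ev_{\mu i}v_{\mu'j}+O(\gamma).$$
By (6), these expressions agree up to $O(\gamma)$ for the two choices of $v$. In both cases (10) has expectation $1+o(1)$. Hence, uniformly in $y$,
$$\mathbb EF_t(y+v^\nu)=(1+O(\gamma))\,\mathbb EF_t(y+\Gamma).$$

Replacing the $n$ summands of $U$ one at a time gives
$$\mathbb EF_t(U)=(1+O(L^{-2}))\,\mathbb EF_t(G^1,\dots,G^k),$$
where the $G^\mu$ are independent copies of $G$. Apply (9) with $t=\pm3L^{-2}$, and then Lemma A.3. This proves (8). ∎

**Proposition A.6.** *Assume (H). Then (1) holds if $Q$ is bounded, or if $Qq\to\infty$, or if $\beta\Delta_{\min}^2\to0$.*

*Proof.* A bounded number of patterns whp contains no close pair. For bounded $Q$, Lemma A.5(a) and inclusion–exclusion therefore give (1).

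Now let $Q\to\infty$. If $P>\Delta_{\min}$, then $\pi\le1-\bar\Phi(1)$. Testing only a large fixed number of patterns shows that both sides of (1) tend to zero.

Suppose $P\le\Delta_{\min}$, and let $W$ count the isolated unstable patterns among the first $Q$. Since $Q\le e^L$, Lemma A.5(b) gives
$$\mathbb E(W)_k=(1+o(1))(Qq)^k+o(1)\quad\text{for each fixed }k.$$
If $Qq\to\infty$, Chebyshev's inequality shows that $W>0$ whp, and also $\pi^Q\to0$.

If $Qq\to\Lambda<\infty$, then $W$ is asymptotically Poisson with mean $\Lambda$, and $\pi^Q\to e^{-\Lambda}$. When $\beta\Delta_{\min}^2\to0$, all patterns are isolated whp, so (1) follows. ∎

Theorem 2.1 follows from Proposition A.6 and Lemmas A.1 and A.2. Corollary 2.2 then follows from Lemma A.4, because (A) implies $D\le L$. ∎

### A.5 Proof of Theorem 2.4

**Adjacent patterns.** Let $A$ count the pairs of patterns at Hamming distance one. Two patterns differing only at $i$ produce the same field there. They cannot both be stable, whatever the weights.

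Suppose $NP^2/2^{N+1}\to a<\infty$. In $\mathbb E(A)_s$, tuples of disjoint pairs contribute $a^s+o(1)$. Any other tuple, viewed as a graph, has a component with $v\ge3$ vertices. This component contributes a factor $O(P^v(N2^{-N})^{v-1})=o(1)$, and every other component contributes $O(1)$. Thus $\mathbb E(A)_s\to a^s$ and $\Pr(A=0)\to e^{-a}$.

By monotonicity in $P$, the last limit also holds for $a=\infty$. This proves the universal upper bound, and the formula when $a=\infty$. From now on $a<\infty$, so $P\le2^{N/2}$.

**Reductions.** Skeletons satisfy the hypotheses of Lemma A.4. It therefore suffices to show that the probability of storage is $\pi^Pe^{-a}+o(1)$.

If $\Delta\le2^{0.49N}$, this follows from Theorem 2.1. Indeed, either $P\le\Delta$ and $a=0$, or $\pi^P\to0$. So assume $\Delta>2^{0.49N}$. Lemma A.2 then gives $\beta\le2^{-N+o(N)}$.

Write $z=\sqrt{\Delta/P}$. If $z>L$, then $Pq\to0$. If $z\le L$, then $\Delta\le2^{N/2}L^2$, so (H) holds. Proposition A.6 thus settles the case $Pq\to\infty$, and we may assume $Pq\to\Lambda<\infty$. Since $P\bar\Phi(z)=O(1)$ and $P=\Delta/z^2$, we then have $z^2\ge N/2$.

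**Isolated patterns.** Let $W$ count the isolated unstable patterns. We claim that
$$\Pr(W=A=0)\to e^{-\Lambda-a}.\tag{11}$$
If $z>L$, then $\Lambda=0$, and (5) gives $W=0$ whp. This proves (11) in that case.

If $z\le L$, expand $\mathbb E(W)_k(A)_s$. Condition on the at most $2s$ patterns in a tuple of adjacent pairs. Adjacent patterns are close, so the $k$ isolated patterns must be chosen outside this set. With probability $1-O(\beta)$, any $k$ given patterns outside it are close neither to each other nor to its members. Lemma A.5(b) now gives
$$\mathbb E(W)_k(A)_s=(\Lambda^k+o(1))\,\mathbb E(A)_s\to\Lambda^ka^s.$$
So $W$ and $A$ converge to independent Poisson variables, which proves (11).

**The remaining patterns.** We show that, outside an event of probability $o(1)$, $A=0$ implies that every non-isolated pattern is stable. Since $P^3\beta^2\to0$, whp no pattern is close to two others.

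There are at most $2^{0.47N}$ subsets of size at most $N/10$. As $\Delta>2^{0.49N}$, it follows that $\Delta_{ij}=r\Delta\ge0.09\Delta$. Suppose $x_j=-1$ for some $j\ne i$. For each $\sigma\ni i,j$ of size at least three, the terms $x_\sigma$ and $x_{\sigma\setminus j}$ cancel in $X_i(x)$. Hence
$$|X_i(x)|\le\Delta-2(\Delta_{ij}-1)\le0.9\Delta.$$
So a pattern that is not adjacent to $\xi^\mu$ contributes at least $-0.9\Delta$ to (3).

If $\xi^\mu$ has exactly one close partner, which is not adjacent to it, an error at $i$ therefore requires the other $P-2$ terms $\hat X_i$ to sum to at most $-0.1\Delta$. Those terms are independent of the product of the close pair. By (5), the probability that this happens for some pair and some $i$ is at most $NP^2\beta e^{-cN}=o(1)$. Together with (11), this proves the theorem. ∎

### A.6 Proof of Theorem 2.5

**Parts (i) and (ii).** By Theorem 2.1, it suffices to study $\pi^Q$ for $Q=1$ and $Q=P$. By Lemma A.2 and Slepian's inequality, $\pi$ lies between the corresponding probabilities for two equicorrelated Gaussian vectors. Both have correlation $r+o(1)$ and level $(1+o(1))\sqrt{\Delta/P}$. These $o(1)$ terms do not affect what follows.

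We must therefore compare $\sqrt{\Delta/P}$ with
$$M_Q=\max_{\mu\le Q,\ i\le N}\big(\sqrt r\,g_\mu+\sqrt{1-r}\,g_{\mu i}\big),$$
where all the $g$'s are independent standard Gaussians. This is the two-level energy model of Derrida (1985). We check that $M_Q/m(Q)\to1$ in probability, where
$$m(Q)=\max\big\{\sqrt r\,x+\sqrt{1-r}\,y:\ x^2\le2\ln Q,\ x^2+y^2\le2\ln(NQ)\big\}.$$
Since $r\le1-\varepsilon$, the quantity $m(Q)$ has order $\sqrt{\ln(NQ)}$.

By a union bound, whp every pair $(g_\mu,g_{\mu i})$ satisfies both constraints up to an additive $\sqrt{\ln N}$. This gives the upper bound on $M_Q$.

For bounded $Q$, the lower bound follows from $\max_ig_{1i}\sim\sqrt{2\ln N}$. For $Q\to\infty$, take a maximiser $(x,y)$ and fix $\eta\in(0,1)$. Independently for each $\mu$, the event that $g_\mu\ge(1-\eta)x$ and $\max_ig_{\mu i}\ge(1-\eta)y$ has probability at least
$$\tfrac12\,\bar\Phi((1-\eta)x)\min\{1,N\bar\Phi((1-\eta)y)\}\ge c_\eta Q^{-1+\eta}.$$
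So whp it occurs for some $\mu$, which gives the lower bound.

Solving the maximisation gives $P_{\rm one}=\Delta/m(1)^2$ and $P_{\rm all}=\Delta/m(\Delta)^2$. Part (i) follows. Part (ii) follows because $m$ is nondecreasing and $m(P_{\rm all})\sim m(\Delta)$. The latter holds since $\ln\Delta-\ln P_{\rm all}=O(\ln L)=o(L)$.

**Part (iii).** At least half of the expected degree comes from dimensions at most $2rN=o(N)$. Hence $\Delta=2^{o(N)}$.

Let $y$ range over the sign vectors with at most $\delta$ negative entries. By Lemma A.2, $(N+1)^\delta P^2\beta\to0$. So whp $y\xi^\mu\xi^\nu\notin\mathcal B$ for all such $y$ and all $\mu\ne\nu$. We work on this event.

Choose $\kappa>0$ with $\kappa<1$ and $(1-\kappa)^2>1-\varepsilon$. By (5) and a union bound, whp
$$\xi_i^\mu h_i(\xi^\mu)\ge\kappa\Delta_i\quad\text{for all }\mu,i.\tag{12}$$

Replacing $\xi^\mu$ by $y\xi^\mu$ in the argument of $h_i$ changes the left side by $\sum_\nu Y(\xi^\mu\xi^\nu)$, where
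$$Y(x)=y_iX_i(yx)-X_i(x)=-2\sum_{\sigma\ni i,\ y_{\sigma\setminus i}=-1}x_\sigma.$$
This polynomial has at most $\delta\max_{j\ne i}\Delta_{ij}=o(\Delta)$ terms, so the summand $\nu=\mu$ is $o(\Delta)$.

On our event, the other summands equal their truncations at $2\Delta_iL^{-15}$. Without conditioning on that event, these truncations are independent and symmetric, each with variance $o(\Delta)$. Since $P=O(\Delta/L)$, Bernstein's inequality shows that their sum is below $-\kappa\Delta_i/2$ with probability at most $e^{-bL}$, for every fixed $b$ and all large $N$.

There are only $e^{O(L)}$ choices of $\mu,i,y$. With (12), whp $\xi_i^\mu h_i(y\xi^\mu)>0$ for all of them, so one update restores the pattern. ∎
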